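\documentclass[11pt]{article}

\usepackage[T1]{fontenc}
\usepackage[english]{babel}
\usepackage{amsfonts,amssymb,amsmath,amsthm}

\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\eps}{\varepsilon}
\newcommand{\bb}{\bar\beta}

\begin{document}

\title{A Spin Glass Phase for the Infinite Component Model\\ with Power Law Interactions}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
\noindent We study a Gaussian spin glass on $\Z^d$ in which the variance of each spin is fixed by its own Lagrange multiplier. This is the limit $m\to\infty$ of the $O(m)$ spin glass, taken before the thermodynamic limit. The couplings are independent centered Gaussian variables with variance comparable to $|x-y|^{-2\sigma d}$. For every $d\geq1$ and $1/2<\sigma<3/4$ we prove that there is a phase transition: the Edwards--Anderson order parameter vanishes at high temperature and is positive at low temperature. In one dimension this covers all the exponents $\sigma>1/2$ for which Beyer, Weigel and Moore predicted an ordered phase. For the same exponents, the order parameter tends to its mean field value $(1-1/\beta)_+$ as the range of the interaction diverges. The proof rests on a sum rule that gives an infrared bound without reflection positivity. We do not prove that the value $3/4$ is sharp.
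\end{abstract}

\section*{Introduction}

Barra, Genovese, Guerra and Tantari \cite{BGGT} solved a mean field spin glass with Gaussian spins. A single parameter tunes the variance of all the spins, and a global quartic term makes the partition function finite. Their model is equivalent to the spherical spin glass \cite{KTJ}. When the spins have unit mean square it orders at $\beta=1$, with overlap $1-1/\beta$ at lower temperature. Here we ask whether this ordered phase exists in finite dimension.

On a lattice one parameter is not enough, because rare regions make the norm of the coupling matrix $J$ diverge with the volume. We therefore give each site its own parameter $\Lambda_x$, and consider the weight
\[
\exp\Big(\frac\beta2\sum_{x,y}J_{xy}z_xz_y-\frac\beta2\sum_x\Lambda_xz_x^2\Big),
\]
where the $\Lambda_x$ are chosen so that every $z_x$ has variance one. This is the infinite component spin glass, the limit $m\to\infty$ of the model with $O(m)$ spins \cite{AJKT,BM}.

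In mean field, Hastings \cite{H} and Aspelmeier and Moore \cite{AM} described its low temperature phase as a Bose--Einstein condensation into many modes. Rigorous results on the rank of the mean field ground state have appeared recently \cite{BN,Rank}. In finite dimension the order is fragile. For nearest neighbor couplings, the numerical study \cite{LDY} finds no transition even in three dimensions. Beyer, Weigel and Moore \cite{BWM} considered the chain with couplings of size $|x-y|^{-\sigma}$, introduced for Ising spins in \cite{KAS}. From numerics and scaling arguments they predicted a transition at positive temperature precisely when $\sigma<3/4$. We know of no earlier proof of an ordered phase for this model on $\Z^d$ with summable variances.

We prove that the transition exists in every dimension, for Gaussian couplings of size $|x-y|^{-\sigma d}$ with $1/2<\sigma<3/4$. The Edwards--Anderson parameter $q(\beta)$ satisfies
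\[
q(\beta)=0\quad\text{for small }\beta,\qquad q(\beta)\geq1-K\beta^{-1/3}\quad\text{for }\beta\geq1,
\]
with $K$ independent of $\beta$. For $d\geq5$ this includes variance profiles with a finite second moment. If the profile is spread over a length $R$, then $q(\beta)\to(1-1/\beta)_+$ as $R\to\infty$. Thus the lattice model is ordered at any given temperature below the mean field critical one, as soon as $R$ is large enough.

As in the method of Fr\"ohlich, Simon and Spencer \cite{FSS}, order follows from an infrared bound: the matrix $M=\Lambda-J$ has too few small eigenvalues to carry the unit variance of the spins without a condensate. The difficulty is that $\Lambda$ is a nonlocal function of $J$, and might be tuned so as to gather many eigenvalues near zero. The exponent $3/4$ can be understood heuristically as follows. In a cell of $n$ sites the longest bonds have total variance $n^{1-2\sigma}$ per site, and they force the eigenvalues to repel each other on smaller scales. The $n$ multipliers of the cell can hold only about $\sqrt n$ eigenvalues together, by the dimension count of \cite{Bar,H,P}. Repulsion should therefore prevail at energy $\eta$ if $n^{-1/2}\ll\eta\ll n^{1-2\sigma}$, and such an $n$ exists when $\sigma<3/4$. We make this precise with an exact sum rule, obtained by integrating a resolvent by parts as is usual for random matrices \cite{KKP}. The cubic inequality that follows from it was suggested by Biane's regularity theorem for free convolutions \cite{Bi}.

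In Section 1 we define the model and bound the response of the multipliers to a change of one coupling.

In Section 2 we prove that the order parameter has a thermodynamic limit.

Section 3 shows that there is no order at high temperature, nor at any positive temperature if $d=1$ and $\sigma>1$.

In Section 4 we derive the sum rule and estimate its terms.

In Section 5 we deduce the infrared bound and the existence of the ordered phase.

In Section 6 we recover the mean field order parameter in the limit of large range.

\section{Definition of the Model}

Fix $d\geq1$, $\sigma>1/2$ and an integer $R\geq1$, and let $|x|$ be the sup norm on $\Z^d$. The variance profile is an even function $v$ on $\Z^d$ with $v(0)=0$, $\sum_xv(x)=1$ and
\begin{equation}\label{v}
c_1\leq R^d\,(1+|x|/R)^{2\sigma d}\,v(x)\leq c_2\qquad(x\neq0),
\end{equation}
where $c_1,c_2>0$. The couplings $J_{xy}=J_{yx}$ are independent centered Gaussian variables of variance $v(x-y)$, and $\E$ is the average over them. We work in the box $V=\{1,\dots,L\}^d$, with $N=L^d$ sites. Unless stated otherwise, $K$ denotes a constant that depends only on $d,\sigma,c_1,c_2$ and on its subscripts, and may change from line to line.

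Inequalities between symmetric matrices are meant in the sense of quadratic forms. We write $\|\cdot\|$ and $\|\cdot\|_F$ for the operator and Frobenius norms. For a set of sites $B$, $A_B$ is the principal submatrix of $A$, and $A_B^{-1}$ is the inverse of that submatrix. If $A>0$, then
\begin{equation}\label{schur}
A_B^{-1}\leq(A^{-1})_B .
\end{equation}
For symmetric $A$, the quantity $\tr(APAP')$ is increasing in $P\geq0$ and in $P'\geq0$. We put $\|A\|_P^2=\tr(APAP)$, which is a Euclidean norm when $P>0$. We also need the noncommutative Khintchine inequality \cite{Bu}. If $W$ is a symmetric $n\times n$ matrix with independent centered Gaussian entries, whose variances sum to at most $\tau^2$ in each row, then
\begin{equation}\label{nck}
\E\tr W^{2j}\leq(2j-1)!!\;n\,\tau^{2j},\qquad j=1,2,\dots
\end{equation}

The $O(m)$ model has spins $S_x\in\R^m$, a priori uniform on the sphere of radius $\sqrt m$, and Boltzmann factor $\exp(\frac\beta2\sum_{x,y\in V}J_{xy}S_x\cdot S_y)$. We call $\omega_m$ its Boltzmann state. The following description of the limit $m\to\infty$ is well known \cite{BM,AM}.

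\begin{proposition}\label{model}
For every $\beta>0$ and every $J$ there is a unique diagonal matrix $\Lambda$ such that
\begin{equation}\label{saddle}
M=\Lambda-J>0,\qquad X=M^{-1}\ \text{ satisfies }\ X_{xx}=\beta\ \text{ for all }x\in V.
\end{equation}
It is a smooth function of $J$. Put $C=X/\beta$. As $m\to\infty$ we have $\omega_m(S_x\cdot S_y)/m\to C_{xy}$ and, for $x\in B\subset V$,
\begin{equation}\label{cond}
\frac1m\,\omega_m\Big(\big|\omega_m(S_x\mid S_y,\ y\notin B)\big|_2^2\Big)\longrightarrow1-\frac1\beta(M_B^{-1})_{xx},
\end{equation}
where $|\cdot|_2$ is the Euclidean norm.
\end{proposition}

\begin{proof}
The function $\beta\tr(J\Gamma)+\log\det\Gamma$ is strictly concave on the positive matrices $\Gamma$ with unit diagonal, and tends to $-\infty$ at the boundary. Its unique maximizer $C$ is characterized by the condition that $\beta J+C^{-1}$ is diagonal, which is (\ref{saddle}). The Jacobian of $\Lambda\mapsto(X_{xx})_x$ is the negative definite matrix $(-X_{xy}^2)$, so $\Lambda$ is smooth in $J$.

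For $m\geq N$ the Gram matrix $\Gamma_{xy}=S_x\cdot S_y/m$ has a priori density proportional to $(\det\Gamma)^{(m-N-1)/2}$. By Laplace's method it concentrates at $C$ under $\omega_m$. By reflection symmetry, the conditional mean in (\ref{cond}) does not change if $S_x$ is replaced by its projection on the span of the spins outside $B$. The coefficients of this projection are functions of $\Gamma$, so they concentrate too. Hence the limit is $C_{x,B^c}C_{B^c}^{-1}C_{B^c,x}$, which equals the right side of (\ref{cond}) by the Schur complement formula.
\end{proof}

Thus $C$ is the covariance of the Gaussian model of the Introduction. With $B(x)=\{y\in V:|y-x|\leq\ell\}$, we define
\begin{equation}
q_{L,\ell}=\frac1N\sum_{x\in V}\E\Big[1-\frac1\beta(M_{B(x)}^{-1})_{xx}\Big],\qquad
\chi_L=\frac1N\sum_{x,y\in V}\E\,C_{xy}^2 .
\end{equation}
By (\ref{cond}), $q_{L,\ell}$ is the mean square magnetization of a spin when all spins farther than $\ell$ are frozen in an equilibrium configuration. The Edwards--Anderson parameter will be its limit as $L\to\infty$ and then $\ell\to\infty$. The quantity $\chi_L$ is the spin glass susceptibility. We study both through
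\begin{equation}
G=G(\eta)=(M+\eta)^{-1},\qquad g_L(\eta)=\frac1N\E\tr G(\eta),\qquad\eta>0 .
\end{equation}
Since $\eta G^2\leq G\leq X$, we have
\begin{equation}\label{apriori}
|G_{xy}|\leq\beta,\qquad(G^2)_{xx}\leq\beta/\eta .
\end{equation}

For a pair $e=\{x,y\}$ of distinct sites, let $\partial_e$ be the derivative with respect to $J_{xy}=J_{yx}$. Put $E_e=\partial_eJ$ and $\lambda_e=\partial_e\Lambda$. The next lemma contains all that we need to know about $\lambda_e$.

\begin{lemma}\label{response}
For every $e=\{x,y\}$,
\begin{equation}\label{resp}
\|\lambda_e\|_X^2+\|E_e-\lambda_e\|_X^2\leq4\beta^2,\qquad0\leq\E\,J_{xy}X_{xy}\leq2\beta^2v(x-y).
\end{equation}
\end{lemma}

\begin{proof}
By (\ref{saddle}), the matrix $\partial_eX=X(E_e-\lambda_e)X$ has zero diagonal. This says that $E_e-\lambda_e$ is orthogonal to all diagonal matrices, for the scalar product of $\|\cdot\|_X$. The sum in (\ref{resp}) is therefore $\|E_e\|_X^2=2\beta^2+2X_{xy}^2\leq4\beta^2$. For the same reason $2\partial_eX_{xy}=\|E_e-\lambda_e\|_X^2$, and Gaussian integration by parts gives the second claim.
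\end{proof}

\section{Thermodynamic Limit}

In this section $\sigma>1/2$ is arbitrary. Among the $\ell^d$ cubes of side $\ell$ in $\Z^d$ that contain the origin, the fraction that also contain $x$ is
\[
k_\ell(x)=\prod_{i=1}^d(1-|x_i|/\ell)_+ .
\]
We set $\eps_\ell=\sum_xv(x)(1-k_\ell(x))$. Since $1-k_\ell(x)\leq\min(1,d|x|/\ell)$, condition (\ref{v}) implies that $\eps_\ell\to0$ as $\ell/R\to\infty$, uniformly in $R$.

Divide $V$ into cubes of side $\ell$ and $o(N)$ remaining single sites. Let $J'$ be obtained from $J$ by deleting the couplings between different parts, and let $M',X',G'$ be the corresponding matrices. They are block diagonal, by uniqueness in Proposition \ref{model}. The matrix $X-X'=X(M'-M)X'$ has zero diagonal, so
\begin{align*}
\tr\big((J-J')X\big)&=\tr\big((M'-M)(X-X')\big)=\tr\big((M'-M)X(M'-M)X'\big)\\
&\geq\eta^2\tr\big((M'-M)G^2(M'-M)G'^2\big)=\eta^2\|G-G'\|_F^2 .
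\end{align*}
By Lemma \ref{response}, the left side has mean at most $2\beta^2N(\eps_\ell+o(1))$. It follows that
\begin{equation}\label{finite}
\limsup_{L\to\infty}|g_L(\eta)-g_\ell(\eta)|\leq\beta\sqrt{2\eps_\ell}/\eta .
\end{equation}
Hence $g(\eta)=\lim_Lg_L(\eta)$ exists. It is nonincreasing in $\eta$, and $g(0+)\leq\beta$.

We now compare $g$ with $q_{L,\ell}$. By (\ref{schur}) we have $\|M_B^{-1}\|\leq\tr X_B=\beta|B|$, and therefore
\begin{equation}\label{up}
M_B^{-1}\leq(1+\eta\beta|B|)(M_B+\eta)^{-1}\leq(1+\eta\beta|B|)\,G_B .
\end{equation}
Letting $L\to\infty$ and then $\eta\to0$, we get $\liminf_Lq_{L,\ell}\geq1-g(0+)/\beta$ for every $\ell$.

In the other direction, let $M''=\Lambda-J'$ be the block diagonal part of $M$. The part that contains $x$ is a subset of $B(x)$, so $(M_{B(x)}^{-1})_{xx}\geq((M''+\eta)^{-1})_{xx}$. The resolvent identity gives $|\tr(M''+\eta)^{-1}-\tr G|\leq\eta^{-2}\sqrt N\|J-J'\|_F$, whence
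\begin{equation}\label{down}
\liminf_{L\to\infty}\frac1N\E\tr(M''+\eta)^{-1}\geq g(\eta)-\eta^{-2}\sqrt{\eps_\ell}.
\end{equation}
Letting $\ell\to\infty$ and then $\eta\to0$, we arrive at the following result.

\begin{theorem}\label{limit}
Assume (\ref{v}) with $\sigma>1/2$. For every $\beta>0$ the Edwards--Anderson parameter
\[
q(\beta)=\lim_{\ell\to\infty}\liminf_{L\to\infty}q_{L,\ell}=\lim_{\ell\to\infty}\limsup_{L\to\infty}q_{L,\ell}
\]
is well defined, and $q(\beta)=1-g(0+)/\beta$.
\end{theorem}

\section{High Temperature Behavior}

For $\sigma\leq1$ the couplings are not absolutely summable, and even the absence of order at small $\beta$ needs an argument. For Ising spins see \cite{FZ}. We use an induction on scales of the kind developed for Anderson localization \cite{FS,vDK}, in which the constraint $C_{xx}=1$ takes the place of the Wegner estimate. In this section the constants may depend on $v$, and until Theorem \ref{high} we take $\beta\leq1$.

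Call a matrix $A>0$, indexed by a finite set $B\subset\Z^d$, \emph{admissible} if $A_{xy}=-\beta J_{xy}$ for $x\neq y$ and $(A^{-1})_{xx}\leq1$ for all $x$. The matrix $C^{-1}=\beta M$ is admissible. By (\ref{schur}), principal submatrices of admissible matrices are admissible. The Cauchy--Schwarz inequality gives
\begin{equation}\label{point}
\varphi_x^2\leq\varphi\cdot A\varphi\qquad\text{for all }\varphi\in\R^B,\ x\in B,
\end{equation}
and in particular $A_{xx}\geq1$.

Fix $a$ with $0<4a<\min(2,(2\sigma-1)d)$. A cube of side $\ell$ is \emph{good} if every admissible matrix on every subset of it is at least $\ell^{-a}$. Otherwise it is \emph{bad}. This depends only on the couplings inside the cube.

Let $A$ be admissible on $B$. Let $\cB$ be the set of sites of $B$ that lie in some bad cube of side $\ell$, and put $T_{xy}=(1-k_\ell(x-y))J_{xy}$. Summing over all cubes $Q$ of side $\ell$, with submatrices extended by zero, we find
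\begin{equation}\label{ims}
A+\beta T_B=\ell^{-d}\sum_QA_{Q\cap B}\geq\ell^{-a}(1-\one_{\cB}).
\end{equation}
The variances in a row of $T$ sum to at most $(d/\ell)^{4a}\sum_xv(x)|x|^{4a}\leq K\ell^{-4a}$. By (\ref{nck}), for every $p$,
\begin{equation}\label{Tcount}
\E\,\#\{\text{eigenvalues of }T_B\text{ of modulus}>\ell^{-a}/2\}\leq K_p|B|\ell^{-p}.
\end{equation}

\begin{lemma}\label{msa}
Fix an integer $\nu>d/a$ and put $p=(\nu+1)(d+1)$. There are $\ell_0\geq2$ and $\beta_0\in(0,1]$ such that, for $\beta\leq\beta_0$ and all $j\geq0$, a cube of side $\ell_j=\ell_0^{\nu^j}$ is bad with probability at most $\ell_j^{-p}$.
\end{lemma}

\begin{proof}
Suppose that the bound holds at a scale $\ell$. Let $Q'$ be a cube of side $\ell'=\ell^\nu$, and put $\kappa=\nu p+1$. By independence, the probability that $\kappa$ disjoint bad cubes of side $\ell$ meet $Q'$ is at most
\[
\big((2\ell')^d\ell^{-p}\big)^\kappa\leq(2^d/\ell)^\kappa .
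\]
For large $\ell$ this is at most $\frac12\ell'^{-p}$. By (\ref{Tcount}), so is the probability that $\|T_{Q'}\|>\ell^{-a}/2$.

Suppose that neither event occurs, and let $A$ be admissible on $B\subset Q'$. Every bad cube meeting $Q'$ intersects a member of a maximal disjoint family of such cubes, so $|\cB|\leq\kappa(3\ell)^d$. By (\ref{ims}) and (\ref{point}),
\[
\varphi\cdot A\varphi\geq\tfrac12\ell^{-a}|\varphi|_2^2-\ell^{-a}|\cB|\;\varphi\cdot A\varphi .
\]
Thus $A\geq(2\ell^a+2|\cB|)^{-1}\geq\ell'^{-a}$ for large $\ell$, because $\nu a>d$. So $Q'$ is good.

The induction step therefore holds for all $\ell\geq\ell_0$, with $\ell_0$ independent of $\beta\leq1$. An admissible matrix inside a cube $Q$ of side $\ell_0$ is at least $1-\beta\|J_Q\|$. This gives the bound at scale $\ell_0$ when $\beta$ is small.
\end{proof}

Now apply (\ref{ims}) to $A=C^{-1}$ with $\ell=\ell_j$. We have $\varphi\cdot A\varphi\geq\frac12\ell_j^{-a}|\varphi|_2^2$ whenever $\varphi$ vanishes on $\cB$ and is orthogonal to the eigenvectors counted in (\ref{Tcount}). So the mean number of eigenvalues of $C$ above $2\ell_j^a$ is at most $KN\ell_j^{d-p}$, and
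\[
\chi_L=\frac1N\E\tr C^2\leq4\ell_0^{2a}+K\sum_{j\geq0}\ell_j^{2a\nu+d-p}<\infty .
\]
Moreover $X-G\leq\eta X^2$ gives $\beta-g_L(\eta)\leq\eta\beta^2\chi_L$. In view of Theorem \ref{limit}, we have proved the following.

\begin{theorem}\label{high}
Assume (\ref{v}) with $\sigma>1/2$. There is $\beta_0>0$, depending on $v$, such that $\sup_L\chi_L<\infty$ and $q(\beta)=0$ for all $\beta\leq\beta_0$.
\end{theorem}

In one dimension a fast decay of the couplings rules out order altogether, as it does for Ising spins \cite{vEvH}.

\begin{proposition}\label{oned}
Assume (\ref{v}) with $d=1$ and $\sigma>1$. Then $q(\beta)=0$ for all $\beta>0$.
\end{proposition}

\begin{proof}
Let $\ell$ divide $L$, and split $V$ into intervals $B$ of length $\ell$. Write $\bar\E$ for the average over the intervals and the couplings. We have
\[
\|M_B^{-1}\|\leq\eta^{-1}+\tr\big(M_B^{-1}-(M_B+\eta)^{-1}\big).
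\]
By (\ref{up}), $\limsup_L\bar\E\,\ell^{-1}\tr M_B^{-1}\leq g(0+)$. Together with (\ref{down}), and since $\eta$ is arbitrary, this shows that $\limsup_L\bar\E\,\ell^{-1}\|M_B^{-1}\|\to0$ as $\ell\to\infty$.

Put $P=X_B-M_B^{-1}\geq0$. The identity $(MX)_{xx}=1$ gives $\tr(M_BP)=\sum_{x\in B,\,y\notin B}J_{xy}X_{xy}$. By Lemma \ref{response} its mean is at most $2\beta^2\sum_x|x|v(x)$, which is finite. Since $\tr P$ is bounded both by $\beta\ell$ and by $\|M_B^{-1}\|\tr(M_BP)$, the Cauchy--Schwarz inequality yields
\[
\beta q(\beta)\leq\liminf_L\bar\E\,\ell^{-1}\tr P\leq\limsup_L\big(K\beta^3\,\bar\E\,\ell^{-1}\|M_B^{-1}\|\big)^{1/2}.
\]
The right side vanishes as $\ell\to\infty$.
\end{proof}

\section{A Sum Rule for the Resolvent}

From now on all constants are uniform in $L$, $R$ and $\beta$. We first provide a local substitute for the norm of $J$.

\begin{lemma}\label{dom}
There is a random diagonal matrix $\Delta\geq0$ such that $-\Delta\leq J\leq\Delta$ on $V$, and $\E\Delta_x^p\leq K_p$ for all $x\in V$ and $p\geq1$.
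\end{lemma}

\begin{proof}
Write $J=\sum_{j\geq0}J^{(j)}$, where $J^{(0)}$ contains the bonds of length at most $R$, and $J^{(j)}$ those of length in $(2^{j-1}R,2^jR]$. For a given $j$, put $\ell=2^{j+1}R$ and $A_{xy}=J^{(j)}_{xy}/k_\ell(x-y)$. The denominator is at least $2^{-d}$ on the bonds concerned. Summing over all cubes $Q$ of side $\ell$,
\[
\pm J^{(j)}=\pm\ell^{-d}\sum_QA_{Q\cap V}\leq\ell^{-d}\sum_Q\|A_{Q\cap V}\|\,\one_{Q\cap V}=:\Delta^{(j)} .
\]
The norm of a symmetric $n\times n$ matrix with independent centered Gaussian entries of variance at most $\tau^2$ is bounded in $L^p$ by $K_p\tau\sqrt n$. Here $n\leq\ell^d$, and $\tau^2\leq KR^{-d}2^{-2\sigma dj}$ by (\ref{v}). So the $L^p$ norm of $\Delta^{(j)}_x$ is at most $K_p2^{-(\sigma-1/2)dj}$, and we take $\Delta=\sum_j\Delta^{(j)}$.
\end{proof}

We now isolate the part of the interaction that acts at a given scale. Let $r$ be an integer with $R\leq r\leq L$, and put $n=r^d$. Partition $V$ into rectangular cells with sides in $[r,2r)$. By (\ref{v}), two distinct sites of the same cell satisfy $v(x-y)\geq s/n$, where
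\begin{equation}\label{s}
s=c_3\,(r/R)^{-(2\sigma-1)d},\qquad c_3=\min(1,3^{-2\sigma d}c_1).
\end{equation}
Set $b_{xy}=s/|Q|$ if $x$ and $y$ lie in the same cell $Q$, the case $x=y$ included, and $b_{xy}=0$ otherwise. Thus $b/s$ is the orthogonal projection on the functions that are constant in each cell, and
\begin{equation}\label{b}
\sum_yb_{xy}=s,\qquad b_{xy}\leq\frac sn,\qquad\sum_{x,y}b_{xy}^2\leq\frac{s^2N}n .
\end{equation}
For $x\neq y$ we define
\[
\theta_{xy}=\frac{b_{xy}}{v(x-y)}\in[0,1],\qquad h_{xy}=\theta_{xy}J_{xy},
\]
and we put $h_{xx}=0$. Let $u=u(\eta)$ be the diagonal matrix with entries $u_x=\sum_yb_{xy}G_{yy}$. The sum rule concerns
\begin{equation}
Y=h-2u,\qquad F=GYG,\qquad\cS(\eta)=\|Y\|_G^2=\tr(YF).
\end{equation}
A bound on $\cS$ expresses that $h$ acts like $2u$ on the low modes of $M$.

\begin{proposition}[Sum rule]\label{sumrule}
We have $\E\cS(\eta)=\E(I_1+I_2+I_3+I_4)$, where, with $e=\{x,y\}$,
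\begin{align*}
I_1&=\sum_{x\neq y}b_{xy}\theta_{xy}(G_{xx}G_{yy}+G_{xy}^2),\\
I_2&=2\sum_{x\neq y}b_{xy}G_{xy}F_{xy}-2\sum_xb_{xx}G_{xx}F_{xx},\\
I_3&=-2\sum_{x\neq y}b_{xy}(G\lambda_eF)_{xy},\\
I_4&=-2\sum_{x\neq y}b_{xy}\big(G(\partial_eu)G\big)_{xy}.
\end{align*}
\end{proposition}

\begin{proof}
We have $\partial_eG=G(E_e-\lambda_e)G$, and Lemma \ref{response} gives
\begin{equation}\label{dG}
\|\partial_eG\|_F\leq\eta^{-1}\|E_e-\lambda_e\|_G\leq\eta^{-1}\|E_e-\lambda_e\|_X\leq2\beta/\eta .
\end{equation}
So $F$ and its derivatives grow at most linearly in $J$, and we may integrate by parts:
\[
\E\cS=\sum_{x\neq y}\E\,h_{xy}F_{xy}-2\E\tr(uF)=\sum_{x\neq y}b_{xy}\E\,\partial_eF_{xy}-2\E\tr(uF).
\]
The derivative is
\[
\partial_eF=G(E_e-\lambda_e)F+F(E_e-\lambda_e)G+G(\theta_{xy}E_e-2\partial_eu)G .
\]
The last term gives $I_1+I_4$. The two terms with $\lambda_e$ give $I_3$, since $b$ is symmetric. It remains to consider
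\[
(GE_eF+FE_eG)_{xy}=G_{xx}F_{yy}+F_{xx}G_{yy}+2G_{xy}F_{xy}.
\]
Multiplied by $b_{xy}$ and summed over $x\neq y$, this equals $2\tr(uF)+I_2$. The two terms $2\tr(uF)$ cancel.
\end{proof}

This cancellation is the reason for the factor $2$ in the definition of $Y$. We now bound the four terms. Put $\bb=\max(\beta,1)$, fix $\delta\in(0,1]$, and assume that
\begin{equation}\label{neta}
0<\eta\leq1,\qquad n\geq\eta^{-2-2\delta}.
\end{equation}
From $G^2\leq G/\eta$ and $GMG\leq G$ we obtain
\begin{equation}\label{F}
\|F\|_F^2\leq\eta^{-2}\cS,\qquad\tr(FMF)\leq\eta^{-1}\cS .
\end{equation}

\medskip\noindent\emph{The first two terms.} By (\ref{apriori}), (\ref{b}), (\ref{neta}) and (\ref{F}),
\begin{equation}\label{I12}
I_1\leq2\beta^2sN,\qquad|I_2|\leq\frac{2s}n\|G\|_F\|F\|_F\leq2\bb s\sqrt{N\eta\,\cS}.
\end{equation}

\medskip\noindent\emph{The third term.} This term carries the dependence of the multipliers on the couplings. The diagonal matrix $D=\Lambda+\Delta$ satisfies $M\leq D\leq M+2\Delta$. In particular $X\geq D^{-1}$. Denoting by $\lambda_{e,i}$ the entries of $\lambda_e$, Lemma \ref{response} gives
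\[
4\beta^2\geq\tr(\lambda_eX\lambda_eX)\geq\tr(\lambda_eD^{-1}\lambda_eX)=\beta\sum_i\frac{\lambda_{e,i}^2}{D_i}.
\]
By the Cauchy--Schwarz inequality,
\[
(G\lambda_eF)_{xy}^2\leq4\beta\sum_iD_iG_{xi}^2F_{iy}^2 .
\]
By (\ref{apriori}), the sum of the right side over all $x,y$ is at most $4\beta^2\eta^{-1}\tr(FDF)$. A second application of Cauchy--Schwarz, with (\ref{b}), gives
\begin{equation}\label{I3a}
|I_3|\leq4\beta s\Big(\frac N{n\eta}\tr(FDF)\Big)^{1/2}.
\end{equation}
We separate the sites where $\Delta_i>\eta^{-\delta}$. By (\ref{F}),
\begin{align*}
\tr(FDF)&\leq\tr(FMF)+2\tr(F\Delta F)\\
&\leq3\eta^{-2-\delta}\cS+2\Big(\sum_i\Delta_i^2\one_{\Delta_i>\eta^{-\delta}}\Big)^{1/2}(\tr F^4)^{1/2}.
\end{align*}
By Lemma \ref{dom}, the last sum has mean at most $K_\delta N\eta^{12}$. We have $\|u\|\leq1/\eta$, and $\E\tr h^4\leq3N$ by (\ref{nck}). Hence $\E\tr F^4\leq\eta^{-8}\E\tr Y^4\leq KN\eta^{-12}$. It follows that $\E\tr(FDF)\leq3\eta^{-2-\delta}\E\cS+K_\delta N$. We insert this in (\ref{I3a}) and use $(n\eta)^{-1}\leq\eta^{1+2\delta}$, to find
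\begin{equation}\label{I3}
\E|I_3|\leq K\beta s\sqrt{N\eta^{\delta-1}\E\cS}+K_\delta\beta sN .
\end{equation}

\medskip\noindent\emph{The fourth term.} Since $\|b\|=s$, inequality (\ref{dG}) gives $\|\partial_eu\|_F\leq2\beta s/\eta$. Therefore
\[
\big(G(\partial_eu)G\big)_{xy}^2\leq\Big(\frac{2\beta s}\eta\Big)^2\sum_iG_{xi}^2G_{iy}^2 .
\]
We have $\sum_{x,y,i}G_{xi}^2G_{iy}^2\leq N\beta^2/\eta^2$ by (\ref{apriori}). Using (\ref{b}) as before,
\begin{equation}\label{I4}
|I_4|\leq\frac{4\beta^2s^2N}{\eta^2\sqrt n}\leq4\beta^2s^2N\eta^{\delta-1}.
\end{equation}

The mean $\E\cS$ is finite, so the terms proportional to $\sqrt{\E\cS}$ in (\ref{I12}) and (\ref{I3}) can be absorbed in the left side of the sum rule. We obtain the following estimate.

\begin{theorem}\label{Sbound}
Assume (\ref{v}) with $\sigma>1/2$, and let $\delta\in(0,1]$. If $R\leq r\leq L$ and (\ref{neta}) holds, then for every $\beta>0$
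\[
\E\cS(\eta)\leq K_\delta\,\bb^2N\big(s+s^2\eta^{\delta-1}\big).
\]
\end{theorem}

\section{The Infrared Bound and the Ordered Phase}

The matrix $h$ does not depend on $\eta$. If it acts on the low modes both like $2u(\eta)$ and like $2u(2\eta)$, these two matrices must be close, and $M$ can have only few eigenvalues of order $\eta$.

\begin{theorem}[Infrared bound]\label{ir}
Assume (\ref{v}) with $1/2<\sigma<3/4$, and let $0<\delta\leq(3-4\sigma)/(4\sigma-1)$. If $\beta>0$, $0<\eta\leq1/2$ and $L\geq R\lceil\eta^{-(2+2\delta)/d}\rceil$, then
\begin{equation}\label{ir1}
g_L(\eta)-g_L(2\eta)\leq K_\delta\,\bb^{2/3}\eta^{\delta/3}.
\end{equation}
Consequently, for $0<\eta\leq1$,
\begin{equation}\label{ir2}
0\leq g(0+)-g(\eta)\leq K_\delta\,\bb^{2/3}\eta^{\delta/3}.
\end{equation}
\end{theorem}

\begin{proof}
Take $r=R\lceil\eta^{-(2+2\delta)/d}\rceil$. Then (\ref{neta}) holds for both $\eta$ and $2\eta$. By (\ref{s}) and the choice of $\delta$,
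\begin{equation}\label{threshold}
\eta/s\leq K\eta^{1-(2\sigma-1)(2+2\delta)}\leq K\eta^\delta .
\end{equation}
This is the only place where $\sigma<3/4$ is used.

Write $G_1=G(\eta)$, $G_2=G(2\eta)$ and $U=u(\eta)-u(2\eta)$. The matrix $2U$ is the difference of $h-2u(2\eta)$ and $h-2u(\eta)$. Since $G_2\leq G_1$, the triangle inequality for $\|\cdot\|_{G_2}$ gives
\begin{equation}\label{tri}
\|U\|_{G_2}^2\leq\tfrac12\big(\cS(\eta)+\cS(2\eta)\big).
\end{equation}
Put $\pi_{xy}=\eta(G_2)_{xy}^2$ and $w_x=\sum_y\pi_{xy}=\eta(G_2^2)_{xx}>0$. The resolvent identity yields
\begin{equation}\label{res}
\eta G_2^2\leq G_1-G_2\leq2\eta G_2^2 .
\end{equation}
So $U_x$ is at least $s$ times the average of $w$ over the cell of $x$. Summing cell by cell, we get $\sum_xw_x/U_x\leq N/s$. By H\"older's inequality and the symmetry of $\pi$,
\begin{align*}
\Big(\sum_xw_x\Big)^3=\Big(\sum_{x,y}\pi_{xy}\Big)^3
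&\leq\Big(\sum_{x,y}\pi_{xy}U_xU_y\Big)\Big(\sum_{x,y}\frac{\pi_{xy}}{U_x}\Big)\Big(\sum_{x,y}\frac{\pi_{xy}}{U_y}\Big)\\
&\leq\eta\,\|U\|_{G_2}^2\,\frac{N^2}{s^2}.
\end{align*}
We average over the couplings, and use (\ref{tri}), Theorem \ref{Sbound} and (\ref{threshold}):
\[
\E\Big(\frac1N\sum_xw_x\Big)^3\leq K_\delta\,\bb^2\Big(\frac\eta s+\eta^\delta\Big)\leq K_\delta\,\bb^2\eta^\delta .
\]
By (\ref{res}) and Jensen's inequality, this proves (\ref{ir1}). To get (\ref{ir2}), let $L\to\infty$ and sum (\ref{ir1}) over the values $\eta/2,\eta/4,\dots$
\end{proof}

The low modes thus contribute at most $K\beta^{2/3}$ to $g(0+)$ when $\beta\geq1$, whereas the constraint requires $X_{xx}=\beta$. The excess has to condense. This is our main result.

\begin{theorem}\label{main}
Let $d\geq1$ and $1/2<\sigma<3/4$, and assume (\ref{v}).
\begin{itemize}
\item[(i)] For small $\beta$ we have $q(\beta)=0$ and $\sup_L\chi_L<\infty$.
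\item[(ii)] There is $K=K(d,\sigma,c_1,c_2)$ such that, for all $\beta\geq1$,
\[
q(\beta)\geq1-K\beta^{-1/3}.
\]
In particular $q(\beta)>0$ for $\beta>\max(1,K^3)$, and $q(\beta)\to1$ as $\beta\to\infty$.
\item[(iii)] Let $\mu_1,\dots,\mu_N$ be the eigenvalues of $C$. For every $\beta>0$ and $0<\gamma<1/2$,
\begin{equation}\label{bec}
\lim_{L\to\infty}\frac1N\E\sum_j\mu_j\one_{\mu_j\geq N^\gamma}=q(\beta).
\end{equation}
Thus a fraction $q(\beta)$ of the total variance is carried by at most $N^{1-\gamma}$ modes, and $\chi_L\geq(q(\beta)-o(1))N^\gamma$.
\end{itemize}
\end{theorem}

\begin{proof}
Part (i) is Theorem \ref{high}. For (ii), take $\eta=1$ in (\ref{ir2}). Since $g(1)\leq1$, we get $g(0+)\leq K\beta^{2/3}$, and Theorem \ref{limit} applies.

For (iii), let $0<\gamma'<1/2$, and choose $\delta$ as in Theorem \ref{ir} with $\gamma'(2+2\delta)<1$. For large $L$, the bound (\ref{ir1}) holds for all $\eta\in[N^{-\gamma'},1/2]$. Summing it over dyadic values of $\eta$, we find for every fixed $\eta_0\leq1/2$ and large $L$ that
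\[
0\leq g_L(N^{-\gamma'})-g_L(\eta_0)\leq K_\delta\,\bb^{2/3}\eta_0^{\delta/3}.
\]
Hence $g_L(N^{-\gamma'})\to g(0+)$. In terms of the eigenvalues of $C$, this reads
\[
1-\frac{g_L(N^{-\gamma'})}\beta=\frac1N\E\sum_j\mu_j\,\frac{\beta\mu_j}{N^{\gamma'}+\beta\mu_j}\longrightarrow q(\beta).
\]
If $\gamma'<\gamma$, the last fraction tends to one uniformly for $\mu_j\geq N^\gamma$. If $\gamma'>\gamma$, it tends to zero uniformly for $\mu_j<N^\gamma$. Since $\sum_j\mu_j=N$, these two choices give the upper and the lower bound in (\ref{bec}). The remaining claims follow from $\sum_j\mu_j=N$ and $\chi_L=N^{-1}\E\sum_j\mu_j^2$.
\end{proof}

\section{The Mean Field Limit}

The limit of large range is known to reproduce the mean field free energy of Ising spin glasses \cite{FT}. Such a statement does not by itself imply order at finite range. In the present model the order parameter itself converges, because the infrared bound is uniform in $R$.

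\begin{theorem}\label{kac}
Fix $d\geq1$, $1/2<\sigma<3/4$ and $c_1,c_2>0$. For each $R$ let $v_R$ satisfy (\ref{v}), and let $q_R$ be the corresponding order parameter. Then, for every $\beta>0$,
\[
\lim_{R\to\infty}q_R(\beta)=(1-1/\beta)_+ .
\]
In particular, for every $\beta>1$ the model is ordered when $R$ is large enough.
\end{theorem}

\begin{proof}
Let $\rho$ be the semicircle law on $[-2,2]$. Put $\zeta=2$ if $\beta\geq1$ and $\zeta=\beta+1/\beta$ if $\beta<1$, so that $\int(\zeta-t)^{-1}d\rho(t)=\min(\beta,1)$. By Theorem \ref{limit}, (\ref{ir2}), and (\ref{finite}) with $\ell=R^2$, it suffices to prove that, for fixed $\eta>0$ and $L=R^2\to\infty$,
\begin{equation}\label{goal}
\frac1N\tr G(\eta)\longrightarrow\int\frac{d\rho(t)}{\zeta+\eta-t}\qquad\text{in probability.}
\end{equation}

We use two standard facts about $J$ in this box. First, Bandeira and van Handel \cite{BvH} proved that for every small $\eps>0$
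\[
\E\|J\|\leq2+\eps+K_\eps\sqrt{\max_xv_R(x)\,\log N}.
\]
With Gaussian concentration, this gives $\|J\|\leq2+o(1)$ in probability. Second, for every function $f$ that is continuous in a neighborhood of $[-2,2]$,
\begin{equation}\label{diag}
\frac1N\sum_x\Big(f(J)_{xx}-\int f\,d\rho\Big)^2\longrightarrow0\qquad\text{in probability.}
\end{equation}
Indeed, expand the first two moments of $(J^j)_{xx}$ by Wick's rule. They are bounded uniformly in $x$ and $R$. A pairing whose graph contains a cycle contributes $O(\max v_R)=O(R^{-d})$. A pairing whose graph is a tree contributes $1-o(1)$ when $x$ is farther than $R^{3/2}$ from the boundary. Such pairings are noncrossing, and in the second moment they do not connect the two factors. This proves (\ref{diag}) for polynomials, and the general case follows by uniform approximation.

We now construct a trial matrix by normalizing a function of $J$, as is done at zero temperature in \cite{MS}. In the rest of the proof $K$ may depend on $\beta$. Fix a small $\eps>0$ and put
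\[
A=\zeta+\eps-J,\qquad f(t)=\frac1{\zeta+\eps-t}+\psi(t).
\]
Here $\psi\geq0$ is continuous, vanishes for $t\leq2-\eps$, and is normalized so that $\int f\,d\rho=\beta$. Then
\[
\int(\zeta+\eps-t)\psi(t)\,d\rho(t)\leq K\eps .
\]
For $\beta\geq1$ this holds because $\zeta+\eps-t\leq2\eps$ on the support of $\psi$, and for $\beta<1$ because $\int\psi\,d\rho\leq K\eps$.

We work on the event $\|J\|\leq2+\eps/2$. Let $\tilde X=\Theta f(J)\Theta$, where $\Theta>0$ is the diagonal matrix that makes $\tilde X_{xx}=\beta$. The spectra of $f(J)$ and $\Theta$ are bounded away from $0$ and $\infty$, and (\ref{diag}) gives $\|\Theta-1\|_F^2=o(N)$ in probability. So $\|\tilde X-f(J)\|_F^2$ and $\log\det\Theta$ are $o(N)$ as well.

For positive matrices $P,P'$, put $\cR(P,P')=\tr(PP')-\log\det(PP')-N\geq0$. The matrix $M-A$ is diagonal, the matrices $X$ and $\tilde X$ have the same diagonal, and $\cR(M,X)=0$. Therefore
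\[
\cR(M,\tilde X)=\cR(A,\tilde X)-\cR(A,X)\leq\cR(A,\tilde X)\leq K\eps N+o(N).
\]
In the last step we used (\ref{diag}) and $Af(J)\geq1$.

With probability tending to one, the eigenvalues $y_j$ of $\tilde X^{1/2}M\tilde X^{1/2}$ thus satisfy $\sum_j(y_j-1-\log y_j)\leq K\eps N$. All but $K\eps^{1/3}N$ of them are within $\eps^{1/3}$ of one. Replacing the others by one, we see that $M$ differs by a matrix of rank at most $K\eps^{1/3}N$ from a matrix that lies between $(1-\eps^{1/3})\tilde X^{-1}$ and $(1+\eps^{1/3})\tilde X^{-1}$. Consequently
\[
\frac1N\big|\tr G(\eta)-\tr(\tilde X^{-1}+\eta)^{-1}\big|\leq K\eps^{1/3}/\eta .
\]
Finally, $N^{-1}\tr(\tilde X^{-1}+\eta)^{-1}$ tends in probability to $\int f(1+\eta f)^{-1}d\rho$. As $\eps\to0$, this integral tends to the right side of (\ref{goal}), by bounded convergence.
\end{proof}

\section{Conclusions and Outlooks}

For Gaussian couplings with $1/2<\sigma<3/4$, the infinite component spin glass has a disordered and an ordered phase in every dimension. The Edwards--Anderson parameter equals the fraction of the variance that condenses into $o(N)$ modes. As the range grows it approaches the overlap of the mean field Gaussian model of \cite{BGGT}, at unit mean square spin. So the ordered phase found there persists on the lattice, once the variance is fixed site by site.

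Several questions are left open. In one dimension we have proved order at low temperature for $1/2<\sigma<3/4$, and its absence for $\sigma>1$. The prediction of \cite{BWM} that there is no order for $3/4\leq\sigma\leq1$ is neither proved nor disproved here. We have not shown that $q(\beta)$ is monotone, so we do not claim that there is a single critical temperature. Nor do we know whether the largest eigenvalue of $C$ is $o(N)$, as is expected in mean field \cite{AM}.

The proof uses bonds of arbitrarily large length, so it does not apply to finite range interactions. It also takes $m\to\infty$ first, and gives no information at fixed $m$. Within the present model, the natural next step is a finer estimate of the term $I_3$, which measures how many of the local constraints act on the low modes.

\end{document}
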